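# A SHARP THRESHOLD FOR WEIGHTED ANNEALING WITH SCORE-BASED GENERATIVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Annealed plug-and-play samplers for inverse problems, including the derivative-free ZO-APMC, smooth a score-based prior and also raise it to a power $\alpha\ge 1$. Existing guarantees count this weight as an error and are best at $\alpha=1$. We ask whether the weight ever helps, and how large it must be. We answer both questions for a prior made of $M$ random unit vectors in $\mathbb R^d$, with $\log d\ll\log M\ll d$, observed through any $m$ orthonormal linear measurements. For $\log M\ll m<d/2$, the schedule used in practice has a sharp threshold. It samples the posterior in total variation if its weight at one critical noise level exceeds $(d-m)/m$, and below this value it misses the posterior for a time $M^{\Omega(1)}$. Unweighted annealing fails at every speed when fewer than half of the coordinates are measured. Weighted annealing succeeds with $(2+o(1))\log M$ measurements, and no schedule improves the constant 2. We prove these results for the Langevin diffusion and transfer the recovery thresholds to ZO-APMC.

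## 1 INTRODUCTION

Score-based generative models (SGMs) are widely used as priors for inverse problems, since one trained model can serve many forward operators. A common way to sample the posterior is to run Langevin dynamics while lowering the noise level $\sigma$ of the smoothed prior $p_\sigma$ (Song & Ermon, 2019). Annealed plug-and-play Monte Carlo (APMC; Sun et al., 2024) and its zeroth-order version ZO-APMC (Anonymous, 2025; Sahin et al., 2026) add a second parameter. They follow the *weighted* posteriors

$$\pi_\sigma^{(\alpha)}(x)\propto \ell(y|x)\,p_\sigma(x)^{\alpha}, \tag{1}$$

where $\alpha$ starts large and decreases to one.

The case for the weight is so far empirical. The convergence bounds for these methods control a time-averaged Fisher information (FI), and $\alpha$ enters them only through an error term that vanishes at $\alpha=1$. They give no reason to use a weight and no rule for choosing it.

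This work asks whether some inverse problem is solved by weighted annealing and by no unweighted schedule, and if so, how much weight it takes. There are two obstacles. First, the posterior we study has many metastable modes, so a positive result must follow the trajectory and cannot rely on a Poincaré inequality. Second, a negative result must cover all annealing speeds, including the stage in which the score switches rapidly among competing modes. We handle the first by a uniform linear approximation of the denoiser. We handle the second by a drift inequality for the free energy of the wrong modes. Our contributions are as follows:

- We identify a critical noise level $\sigma_*$ and prove that, for the practical schedule, success is decided by whether the weight at $\sigma_*$ exceeds $(d-m)/m$. This is the ratio of missing to observed coordinates.
- We prove that the weight lowers the number of measurements the sampler needs from at least $(1/2-o(1))d$ to $(2+o(1))\log M$, which is optimal among all schedules. To our knowledge, this is the first proof that the weight helps.
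- We show that the same recovery thresholds hold for ZO-APMC, with polynomially many iterations and $O(1)$ expected forward-model evaluations per iteration.

## 2 BACKGROUND

**Problem setting.** We observe $y=Ax$, where $A\in\mathbb R^{m\times d}$ has orthonormal rows, as in inpainting or subsampled Fourier imaging. We write $\Pi=A^\top A$ and $P=I-\Pi$ for the projections onto the observed and missing coordinates. The likelihood is the constraint $Ax=y$. Small measurement noise is added in Corollary 2.

**Score-based generative models (SGMs).** An SGM supplies the score of $p_\sigma=p*\mathcal N(0,\sigma^2I)$. If $p$ is uniform on unit vectors $z_1,\dots,z_M$, which we call *atoms*, then

$$\nabla\log p_\sigma(x)=\frac{D_\sigma(x)-x}{\sigma^2},\qquad D_\sigma(x)=\sum_{i=1}^M w_iz_i,\qquad w_i=\frac{e^{\langle x,z_i\rangle/\sigma^2}}{\sum_j e^{\langle x,z_j\rangle/\sigma^2}}. \tag{2}$$

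This is the score of a model that has memorized its training set. It is also the update direction of a dense associative memory (Ramsauer et al., 2021). With random atoms, it is a standard model for the collapse of a diffusion onto one mode (Lucibello & Mézard, 2024; Biroli et al., 2024).

**Zeroth-order annealed sampling.** Let $f=-\log\ell(y|\cdot)$. With an exact score, ZO-APMC iterates

$$x_{k+1}=x_k-\gamma\big(g_k-\alpha_k\nabla\log p_{\sigma_k}(x_k)\big)+\sqrt{2\gamma}\,Z_k,\qquad Z_k\sim\mathcal N(0,I). \tag{3}$$

The estimate $g_k$ of $\nabla f(x_k)$ is built from $\tilde\nabla f(x,u)=\mu^{-1}(f(x+\mu u)-f(x))u$ with $u\sim\mathcal N(0,I)$. At $k=0$, and later with a fixed probability, $g_k$ is *refreshed* as an average of $b$ such vectors. Otherwise, an average of $b'$ differences $\tilde\nabla f(x_k,u)-\tilde\nabla f(x_{k-1},u)$ is added to $g_{k-1}$. The implementation of Anonymous (2025) ties the weight to the noise level through a constant $\omega>0$:

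$$\alpha=\max\{\omega\sigma^2,1\}. \tag{4}$$

## 3 METHOD

We first describe the diffusion and the mechanism by which it fails. We then explain where the threshold comes from and state the guarantees.

### 3.1 Weighted Annealed Langevin Dynamics

For vanishing step size and measurement noise, (3) becomes

$$dx_t=\alpha_tP\nabla\log p_{\sigma_t}(x_t)\,dt+\sqrt2\,P\,dB_t,\qquad x_0=A^\top y+PZ,\quad Z\sim\mathcal N(0,I). \tag{5}$$

Let $\tau_t^2=\sigma_t^2/\alpha_t$, and measure time in relaxation units $s(t)=\int_0^t\tau_u^{-2}du$. Then

$$dx_s=P\big(D_{\sigma_s}(x_s)-x_s\big)ds+\sqrt2\,\tau_sP\,dW_s \tag{6}$$

for a Brownian motion $W$. The weight therefore separates two noise levels: the denoiser expects $\sigma$, while the iterate carries $\tau=\sigma/\sqrt\alpha$.

Fix $\eta\in(0,1/10]$ and an integer $C_0\ge2$, and put $c=\eta^4/10^5$. All limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$.

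**Assumption 1** *The atoms $z_1,\dots,z_M$ are independent and uniform on the unit sphere of $\mathbb R^d$. The entropy $H=\log M$ satisfies $H/\log d\to\infty$ and $H/d\to0$.*

**Assumption 2** *The matrix $A$ is deterministic with orthonormal rows, $H\le m\le(1-\eta)d$, and $y=Az_1$.*

**Assumption 3** *The schedules are deterministic right-continuous step functions on $[0,T]$, where $T\le M^c$. The level $\sigma_t$ is nonincreasing, $\sigma_{\min}\le\sigma_t\le d^{C_0}$, and $1\le\alpha_t\le d^{C_0}$. The terminal level satisfies $d^{-C_0}\le\sigma_{\min}\le1/d$.*

**Remark 1.** By symmetry, taking $z_1$ as the truth is the same as drawing the truth from the prior. Assumption 2 allows every sampling mask. Assumption 3 allows sudden jumps as well as superpolynomially slow annealing.

The relevant parameters are

$$\delta=\frac md,\qquad r=\frac{2\log M}{m},\qquad \sigma_*^2=\frac{m}{2d\log M}. \tag{7}$$

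We measure the pull of the wrong atoms by their free energy

$$\Phi_\beta(x)=\beta^{-1}\log\sum_{i\ge2}e^{\beta\langle x,z_i\rangle},\qquad\beta=\sigma^{-2}.$$

Its gradient is the denoiser with $z_1$ removed. Let $\tilde x_s$ solve (6) with $\nabla\Phi_{\beta_s}$ in place of $D_{\sigma_s}$ and with $\tilde x_0=x_0$.

**Proposition 1** *On every interval where the schedules are constant,*

$$d\Phi_\beta(\tilde x_s)=\big(\Xi_s-\langle\nabla\Phi_\beta,P\tilde x_s\rangle\big)ds+\sqrt2\,\tau\langle P\nabla\Phi_\beta,dW_s\rangle, \tag{8}$$

*where $\Xi_s\ge\max\{\|P\nabla\Phi_\beta\|^2,\ \alpha^{-1}\min_i\|Pz_i\|^2\}$.*

The proof is in Appendix A.2.2. Since $\|Pz_i\|^2\approx1-\delta$, the drift in (8) pushes the free energy of the wrong atoms up to about $(1-\delta)/\alpha$ or higher. This level does not depend on $\sigma$, so lowering $\sigma$ more slowly cannot remove it.

### 3.2 Decoding View of Weighted Annealing

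The following picture is heuristic. At large $\sigma$ the denoiser returns almost zero, so $x\approx\Pi z_1+\tau PZ$. The true atom then has correlation $\delta$ with $x$. For small $r$, the best wrong atom has correlation $\tau\sqrt{2(1-\delta)H}$, which it owes entirely to the Langevin noise.

The leading atoms take over the denoiser once their correlation exceeds $2H\sigma^2$. This quantity equals $\delta$ at $\sigma=\sigma_*$. At that level the best wrong correlation is $\sqrt{\delta(1-\delta)/\alpha}$, so the truth is ahead exactly when $\alpha>(1-\delta)/\delta$. A heavier prior thus helps the sampler follow the data, because it reduces the noise that competes with them.

### 3.3 Threshold Results

The target $\pi=\pi^{(1)}_{\sigma_{\min}}$ is the law on $\{Ax=y\}$ with density proportional to $p_{\sigma_{\min}}$. Let $\nu_T$ be the law of $x_T$ given the atoms. We call a schedule *complete* if $\sigma\ge1$ during its first $\log^2d$ relaxation units and $(\sigma,\alpha)=(\sigma_{\min},1)$ during its last $\log^2d$ units.

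**Theorem 1** *Let Assumptions 1–3 hold, let $r\le1-\eta$, and let the schedule be complete. Suppose that for all $t$,*

$$\alpha_t\ge\alpha_+\frac{\sigma_t^2}{\sigma_*^2},\qquad \alpha_+=\frac{1+\eta}{(1-r)^2}\cdot\frac{d-m}{m}. \tag{9}$$

*Then w.h.p. $z_1$ is the unique atom nearest to $x_t$ for all $t\le T$ with $s(t)\ge\log^2d$. Moreover, $\mathbb E\|\nu_T-\pi\|_{\rm TV}\to0$.*

The proof is in Appendix A.2.3. The guarantee is for the last iterate, and $2\log^2d$ relaxation units suffice. The next theorem is its converse.

**Theorem 2** *Let Assumptions 1–3 hold. Suppose that either (i) $r\ge1+\eta$, or (ii) for all $t$,*

$$\alpha_t\le\alpha_-\max\Big\{1,\frac{\sigma_t^2}{\sigma_*^2}\Big\},\qquad \alpha_-=\frac{1-\eta}{1+\sqrt r}\cdot\frac{d-m}{m}. \tag{10}$$

*Then w.h.p., simultaneously for all $t\le T$, some wrong atom is strictly nearer to $x_t$ than $z_1$ is, and $|\langle D_{\sigma_t}(x_t),z_1\rangle|=o(1)$. Moreover, $\mathbb E\|\nu_T-\pi\|_{\rm TV}\to1$.*

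The proof is in Appendix A.2.4. The iterate fits the measurements exactly, yet its denoised image stays almost orthogonal to the truth. We say that a schedule *succeeds* or *fails* if the conclusion of Theorem 1 or Theorem 2 holds, respectively.

**Corollary 1** *Let Assumptions 1–3 hold with $T\le M^{c/16}$, and let the schedule be complete.*

*(a) Suppose that $\log M=o(m)$ and $m\le(1/2-\eta)d$. Schedule (4) succeeds if $\omega\ge(1+\eta)\omega_*$ and fails if $\omega\le(1-\eta)\omega_*$, where*

$$\omega_*\sigma_*^2=\frac{d-m}{m},\qquad\text{that is,}\qquad\omega_*=\frac{2d(d-m)\log M}{m^2}.$$

*(b) Every unweighted schedule $\alpha\equiv1$ fails if $m\le(1/2-\eta)d$.*

*(c) Schedule (4) with $\omega=d^2$ succeeds if $m\ge\frac{2}{1-\eta}\log M$. Every schedule fails if $m\le\frac2{1+\eta}\log M$.*

**Remark 2.** The two theorems match as $r\to0$, and they locate the measurement threshold $r=1$ exactly. For fixed $r\in(0,1)$, they determine the critical weight only up to the factor $(1+\sqrt r)/(1-r)^2$. We do not close this gap.

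We finally return to the derivative-free algorithm.

**Corollary 2** *Let Assumptions 1–3 hold, except that $y=Az_1+\varsigma n$ with $n\sim\mathcal N(0,I)$, and let $f(x)=\|y-Ax\|^2/(2\varsigma^2)$. Put $\Lambda=d^{3C_0}$ and $\varsigma=\Lambda^{-5}$. Run (3) from $x_0\sim\mathcal N(0,I)$ with $b=\Lambda^{32}$, $b'=1$, refresh probability $1/b$, $\mu=1/b$ and $\gamma=b^{-4}$. Use a complete schedule that is constant on each step, with $T=N\gamma\le d^{C_0}$.*

*Then w.h.p. the atom nearest to $x_N$ is $z_1$ under the hypotheses of Theorem 1, and is not $z_1$ under those of Theorem 2.*

These parameters use $O(1)$ forward-model evaluations per iteration on average. We have not optimized the exponents.

**Remark 3.** Theorem 2 concerns annealing from noise and is not a hardness result. When $r\le1-\eta$, the atom nearest to $A^\top y$ is already $z_1$, by Lemma 1 below. That estimator uses the adjoint and the fact that the atoms are centered at the origin.

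## 4 EXAMPLES

The following are substitutions into Corollary 1. They concern the random prior and make no claim about trained networks.

**Accelerated imaging.** For a fixed acceleration factor $d/m>2$, the critical weight is the acceleration factor minus one. At the $4\times$ acceleration of the MRI experiment in Anonymous (2025), it equals 3, and every unweighted schedule fails.

**Few measurements.** Let $M=\lceil e^{\sqrt d}\rceil$. Weighted annealing succeeds with $(2+o(1))\sqrt d$ measurements. Unweighted annealing with $0.49d$ measurements still fails after a time $e^{\Omega(\sqrt d)}$.

## 5 CONCLUSION

We showed that the weight in annealed plug-and-play sampling can decide whether the posterior is found, and we computed its critical value for a random discrete prior. The main limitations are the equal-norm random atoms, the exact score, and the vanishing measurement noise. Open questions include the exact threshold for fixed $r\in(0,1)$, structured priors, and schemes that reheat the prior or also anneal the likelihood.

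## 6 REPRODUCIBILITY STATEMENT

No experiments were run. All results are proved in Appendix A.2, using Itô calculus, Girsanov's theorem, and standard concentration inequalities (Vershynin, 2018).

# A APPENDIX

## A.1 COMPARISON TO RELATED WORK

### A.1.1 POSTERIOR SAMPLING AND RECOVERY

The closest work is Sun et al. (2024), which introduced (1), together with its zeroth-order extensions (Anonymous, 2025; Sahin et al., 2026). Their FI bounds allow general priors, nonlinear forward models and inexact scores. However, a law trapped in a wrong mode can have small FI (Balasubramanian et al., 2022), so such bounds do not distinguish the outcomes of our two theorems.

Jalal et al. (2021) show that an exact posterior sample recovers the signal from a number of Gaussian measurements of the order of the metric entropy. Jia et al. (2026) prove posterior concentration for Gaussian mixture priors. These results describe the posterior and do not say whether a given chain reaches it, which is intractable in general under cryptographic assumptions (Gupta et al., 2024). Xun et al. (2025) give efficient samplers under local log-concavity, and Lee et al. (2026) analyze annealed Langevin dynamics with likelihood guidance for sparse recovery.

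Kadkhodaie & Simoncelli (2021) already treat the amount of injected noise as a tuning parameter. Leong & Traonmilin (2025) analyze the noise-free version of their method under a restricted isometry condition that yields a contraction. In our setting with $m<d/2$, wrong atoms are locally stable, and the outcome depends on the path. The estimator in Remark 3 is of the type studied by Plan et al. (2017).

### A.1.2 STATISTICAL PHYSICS

The competition between one atom and the bulk is that of the random energy model (Derrida, 1981). Lucibello & Mézard (2024) and Biroli et al. (2024) apply it to the score (2), and Lemma 2(b) is a uniform version of that calculation. Elgorni & Lucibello (2026) study retrieval with pinned coordinates in the Hopfield model.

For integer $\alpha$, the density $p_\sigma^\alpha$ couples $\alpha$ replicas of the prior to one center. This is the robust ensemble of Baldassi et al. (2016). Angelini & Ricci-Tersenghi (2023) gave analytical and numerical evidence that replication improves simulated annealing on planted problems. Our theorems prove an effect of this kind for score-based sampling.

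## A.2 PROOFS

**Notation.** Until Appendix A.2.6, processes are indexed by $s\in[0,S]$, where $S=s(T)\le M^{2c}$. We put $s_0=\log^2d$ and

$$v=Px,\qquad a_i=\langle x,z_i\rangle,\qquad \Psi(x)=\max_{i\ge2}a_i,\qquad \delta_1=\|\Pi z_1\|^2,$$

$$q=\frac{2H}d=r\delta,\qquad \beta_*=\sigma_*^{-2}=\frac{2H}\delta=rd.$$

The nearest atom is the one with the largest $a_i$. Note that $q\to0$, $r\le2$, $\delta\ge1/d$ and $1-\delta\ge\eta$. Every polynomial in $d$ is $M^{o(1)}$. Inequalities are asserted for large $d$, and $\epsilon_d$ is a deterministic sequence that tends to zero slowly enough.

### A.2.1 LEMMAS

For $z$ uniform on the sphere, we use the standard bounds

$$\mathbb Ee^{\langle\theta,z\rangle}\le e^{\|\theta\|^2/(2d)},\qquad \mathbb P(\langle\theta,z\rangle>t\|\theta\|)\le e^{-dt^2/2}\quad(t\ge0). \tag{11}$$

**Lemma 1** *The following hold w.h.p.*

*(a) $|\delta_1/\delta-1|\le\epsilon_d$, and $\big|\|Pz_i\|^2/(1-\delta)-1\big|\le\epsilon_d$ for all $i$.*

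*(b) For all $i\ge2$, $|\langle z_i,\Pi z_1\rangle|\le(1+\epsilon_d)\delta\sqrt r$ and $|\langle z_i,Pz_1\rangle|\le\epsilon_d$. In particular, $\max_{i\ge2}|\langle z_i,z_1\rangle|=o(1)$.*

*(c) $\sum_{i\ge2}e^{\beta_*\langle z_i,\Pi z_1\rangle}\le M^{1+r+\epsilon_d}$, and the mean $\bar z$ of $z_2,\dots,z_M$ has norm at most $M^{-1/3}$.*

*(d) $\|\pi-\mathcal N(z_1,\sigma_{\min}^2P)\|_{\rm TV}\le\epsilon_d$.*

*Proof.* The Beta variable $\delta_1$ has mean $\delta$ and variance at most $2\delta^2/m$. Each $\|Pz_i\|^2$ deviates from $1-\delta$ by more than $t$ with probability at most $2e^{-\Omega(dt^2)}$, and $H=o(d)$. This gives (a).

Part (b) follows from (11) and a union bound, conditionally on $z_1$, because $\sqrt{q\delta}=\delta\sqrt r$. For (c), the sum has conditional mean at most $Me^{\beta_*^2\delta_1/(2d)}=M^{1+r\delta_1/\delta}$, and $\mathbb E\|\bar z\|^2=1/(M-1)$. Apply Markov's inequality to both.

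For (d), $\pi$ is a mixture of the laws $\mathcal N(\Pi z_1+Pz_i,\sigma_{\min}^2P)$ with weights proportional to $\exp(-\|A(z_i-z_1)\|^2/(2\sigma_{\min}^2))$. The density of $Az_i$ is at most

$$\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\le\Big(\frac d{2\pi}\Big)^{m/2}.$$

A ball of radius $t$ in $\mathbb R^m$ has volume at most $(2\pi et^2/m)^{m/2}$. Hence $\mathbb P(\|A(z_i-z_1)\|^2\le e^{-5}\delta)\le e^{-2m}\le M^{-2}$ for $i\ge2$. So w.h.p. the wrong components have total weight at most $M\exp(-e^{-5}md/2)=o(1)$. $\square$

The next lemma is uniform in $x$, so it applies along trajectories that depend on the atoms.

**Lemma 2** *W.h.p., the following hold for all $x\in\mathbb R^d$ and all $\beta=\sigma^{-2}>0$.*

*(a) $\Psi(x)\ge(1-\epsilon_d)\sqrt q\,\|x\|$ and $\sum_{i\ge2}e^{\beta a_i}\ge M/2$.*

*(b) $\Phi_\beta(x)\le(1+\epsilon_d)\max\{\Psi(x),2H/\beta\}$.*

*(c) If $\beta\|x\|\le d^2$, then some $\lambda\in[0,\beta/(d-1)]$ satisfies $\|\sum_{i\ge2}w_iz_i-\lambda x\|\le d^3\sqrt{w_{\max}}$, where $w_{\max}=\max_{i\ge2}w_i$.*

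*(d) If $\epsilon\in(0,1)$ and $a_i\le(1-\epsilon)a_j$ for some $i,j\ge1$, then $w_i\le2M^{-\epsilon}$.*

*Proof.* (a) For a unit vector $u$, the variable $U=\langle u,z\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, with $c_d\ge1/2$. Fix $\epsilon\in(0,1/2)$. Integrating over an interval of length $1/d$ gives

$$\mathbb P\big(U\ge(1-\epsilon)\sqrt q\big)\ge M^{-(1-\epsilon)^2-o(1)}.$$

The probability that no wrong atom lies in this cap is therefore at most $\exp(-M^\epsilon)$. A union bound over a $(1/d)$-net of size $(3d)^d$ proves the first claim, since $1/d=o(\sqrt q)$.

If $\beta\|x\|\le d^2$, Jensen's inequality gives $\sum_{i\ge2}e^{\beta a_i}\ge(M-1)e^{-d^2\|\bar z\|}\ge M/2$. Otherwise the first claim gives $\beta\Psi\ge H$.

(d) By (a), the denominator in (2) is at least $(M/2)^\epsilon e^{(1-\epsilon)\beta a_j}$.

*A uniform deviation bound.* For $\|\theta\|\le d^2$ and $|k|\le d^2$, let

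$$\varphi(z)=\min\{1,e^{\langle\theta,z\rangle-k}\},\qquad\Sigma=\sum_{i\ge2}\varphi(z_i),\qquad\bar\Sigma=(M-1)\mathbb E\varphi(z).$$

Let $h$ be the constant $1$ or a coordinate function. Then $|\varphi h|\le1$ and $\mathbb E(\varphi h)^2\le\mathbb E\varphi$. By Bernstein's inequality, $\sum_{i\ge2}(\varphi h)(z_i)$ deviates from its mean by more than $d\sqrt{2\bar\Sigma}+4d^2/3$ with probability at most $2e^{-d^2}$.

The function $\varphi$ is 1-Lipschitz in $\theta$ and in $k$. A net of mesh $1/M$ for these parameters has $e^{O(dH)}=e^{o(d^2)}$ points. Thus w.h.p., for all $\theta,k,h$,

$$\Big|\sum_{i\ge2}(\varphi h)(z_i)-(M-1)\mathbb E[\varphi h]\Big|\le2d\sqrt{\bar\Sigma}+2d^2. \tag{12}$$

In particular, $\Sigma\le2\bar\Sigma+4d^2$ and $\bar\Sigma\le2\Sigma+8d^2$.

(b) Let $\beta'=\min\{\beta,\sqrt{2Hd}/\|x\|\}$, $\theta=\beta'x$ and $k=\beta'\Psi$. The truncation in $\varphi$ is inactive at every wrong atom, and (11) gives $\bar\Sigma\le M^2e^{-k}$. Hence $\sum_{i\ge2}e^{\beta'a_i}\le2M^2+4d^2e^{\beta'\Psi}$. Since $\Phi_\beta$ is nonincreasing in $\beta$,

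$$\Phi_\beta\le\Phi_{\beta'}\le\max\{\Psi,2H/\beta'\}+\log(6d^2)/\beta'.$$

Now use $2H/\beta'=\max\{2H/\beta,\sqrt q\|x\|\}$, part (a), and $\log d=o(H)$.

(c) Take $\theta=\beta x$ and $k=\beta\Psi$, so that $w_i=w_{\max}\varphi(z_i)$ for $i\ge2$. Since $w_{\max}\Sigma\le1$, we have $w_{\max}\bar\Sigma\le10d^2$. Multiplying (12) by $w_{\max}$ gives

$$\Big\|\sum_{i\ge2}w_iz_i-w_{\max}(M-1)\mathbb E[\varphi z]\Big\|\le9d^{5/2}\sqrt{w_{\max}},\qquad w_{\max}\bar\Sigma\le1+9d^2\sqrt{w_{\max}}.$$

Write $\varphi=\psi(U)$, where $U$ is the coordinate of $z$ along $x$. Then $0\le\psi'\le\beta\|x\|\psi$. Integration by parts gives

$$\mathbb E[U\psi(U)]=\frac{\mathbb E[(1-U^2)\psi'(U)]}{d-1}.$$

By rotational symmetry, $\mathbb E[\varphi z]=\lambda_0x\,\mathbb E\varphi$ with $0\le\lambda_0\le\beta/(d-1)$ and $\lambda_0\|x\|\le1$. The choice $\lambda=\lambda_0\min\{1,w_{\max}\bar\Sigma\}$ proves the claim. $\square$

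The following is a continuous-time form of the exponential drift method (Hajek, 1982).

**Lemma 3** *(a) Let $dY=\mathsf b\,ds+d\mathsf N$ between finitely many deterministic jump times, where $\mathsf N$ is a continuous local martingale with $d\langle\mathsf N\rangle=\mathsf c\,ds$. Let $\vartheta>0$, $R\ge0$ and $Y_0\le y_1$. Suppose that, up to a stopping time $\mathcal T\le S$, all jumps are nonpositive and $\mathsf b+\vartheta\mathsf c/2\le R\,\mathbf 1\{Y<y_1\}$. Then for every $y_2$,*

$$\mathbb P\Big(\sup_{s\le\mathcal T}Y_s\ge y_2\Big)\le(1+\vartheta RS)\,e^{-\vartheta(y_2-y_1)}.$$

*(b) Let $dX=-\kappa_sX\,ds+d\mathsf N$ with $X_0=0$, adapted $\kappa_s\ge\kappa>0$, and $d\langle\mathsf N\rangle\le2\kappa V\,ds$. Then for $\epsilon\in(0,1)$ and $L\ge0$,*

$$\mathbb P\Big(\sup_{s\le S}|X_s|\ge L\Big)\le e^{1/\epsilon}(1+\kappa S)\,e^{-(1-\epsilon)L^2/(2V)}.$$

*Proof.* (a) By Itô's formula, $e^{\vartheta(Y_s-y_1)}+\vartheta R(S-s)$, stopped at $\mathcal T$, is a nonnegative supermartingale. Apply the maximal inequality.

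(b) Take $Y=X^2$ and $\vartheta=(1-\epsilon)/(2V)$. Then $\mathsf b+\vartheta\mathsf c/2\le2\kappa(V-\epsilon Y)$. Apply (a) with $y_1=V/\epsilon$ and $R=2\kappa V$. $\square$

**Lemma 4** *Let $dX=(F_s(X)+e_s)\,ds+\sqrt2\,\tau_sdW$, where $F_s$ is uniformly Lipschitz and $e$ is progressively measurable. Let $X'$ solve the equation with $e=0$ and the same initial law. For every $\zeta>0$, the total variation distance between the two path laws is at most*

$$\mathbb P\Big(\int\|e_s\|^2\tau_s^{-2}ds>\zeta\Big)+\sqrt\zeta.$$

*Proof.* Switch $e$ off when the integral reaches $\zeta$. This changes $X$ only on the displayed event. By Girsanov's theorem, the modified process has relative entropy at most $\zeta/4$ with respect to $X'$. Apply Pinsker's inequality. $\square$

### A.2.2 PROOF OF PROPOSITION 1

Let $\tilde w$ be the weights (2) with $z_1$ removed. Then $\nabla\Phi_\beta=\sum_{i\ge2}\tilde w_iz_i$ and $\nabla^2\Phi_\beta=\beta\,\mathrm{Cov}_{\tilde w}(z)$. Since $\tau^2\beta=1/\alpha$, Itô's formula gives (8) with

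$$\Xi=\|P\nabla\Phi_\beta\|^2+\frac1\alpha\Big(\sum_{i\ge2}\tilde w_i\|Pz_i\|^2-\|P\nabla\Phi_\beta\|^2\Big).$$

The bracket is nonnegative, which gives the first lower bound. The second follows from $\alpha\ge1$. $\square$

### A.2.3 PROOF OF THEOREM 1

Condition on atoms satisfying Lemmas 1 and 2. Put $\epsilon=\eta^2/100$, $r'=r+4\epsilon$ and $\kappa=1-r'\ge\eta/2$.

**Step 1: linearization.** Let $\lambda_s\in[0,r']$ minimize the norm of $e_s=\sum_{i\ge2}w_iz_i-\lambda_sx_s$, and let $\kappa_s=1-\lambda_s\ge\kappa$. Equation (6) becomes

$$dv=(w_1Pz_1-\kappa_sv+Pe_s)\,ds+\sqrt2\,\tau_sP\,dW.$$

With $\Gamma_s=\exp(-\int_0^s\kappa_u\,du)$, variation of constants gives

$$x_s=\Pi z_1+\chi_sPz_1+\Gamma_sv_0+\xi_s+\rho_s. \tag{13}$$

Here $\chi$, $\xi$ and $\rho$ start at zero and solve

$$d\chi=(w_1-\kappa_s\chi)ds,\qquad d\xi=-\kappa_s\xi\,ds+\sqrt2\,\tau_sP\,dW,\qquad d\rho=(Pe_s-\kappa_s\rho)ds.$$

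Thus $0\le\chi_s\le1/\kappa$ and $\|\rho_s\|\le\sup_{u<s}\|e_u\|/\kappa$.

**Step 2: the noise.** By (9), $\tau_s^2\le1/(\alpha_+\beta_*)$. Lemma 3(b) therefore applies to each $\langle\xi_s,z_i\rangle$ with $V=(1+\epsilon)(1-\delta)/(\alpha_+\beta_*\kappa)$. Put $V'=V/(1-\epsilon)$. Using $\beta_*\delta=2H$ and $1-r\ge\eta$, we get

$$\frac{\beta_*^2V'}2=\frac{1+\epsilon}{1-\epsilon}\cdot\frac{(1-r)^2H}{(1+\eta)(1-r-4\epsilon)}\le\Big(1-\frac\eta2\Big)(1-r)H\le(1-r-50\epsilon)H. \tag{14}$$

We claim that w.h.p., for all $s\le S$,

$$|\langle\xi_s,z_1\rangle|\le\epsilon\delta,\qquad \max_{i\ge2}\,\langle\Pi z_1+\xi_s,z_i\rangle\le(1-5\epsilon)\delta. \tag{15}$$

By (14), $V'\le\delta^2/(2H)$. Hence the first bound fails with probability at most $M^{2c-\epsilon^2+o(1)}=o(1)$.

For the second bound, let $L_i=(1-5\epsilon)\delta-\langle\Pi z_1,z_i\rangle$. Every real $L$ satisfies

$$-\frac{\max\{L,0\}^2}{2V'}\le-\beta_*L+\frac{\beta_*^2V'}2.$$

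By Lemma 3(b), Lemma 1(c) and (14), the failure probability is at most

$$M^{2c+o(1)}e^{\beta_*^2V'/2}\sum_{i\ge2}e^{-\beta_*L_i}\le M^{2c+o(1)}\,M^{1-r-50\epsilon}\,M^{-2+10\epsilon}\,M^{1+r}=M^{2c-40\epsilon+o(1)}=o(1).$$

Also, w.h.p. $\|v_0\|\le d$ and $\max_i|\langle v_0,z_i\rangle|\le2\sqrt H$. We work on these events from now on.

**Step 3: the linearization error.** Consider a time $s$ with $\|\rho_s\|\le d^{-2}$. We show that $\|e_s\|\le M^{-\epsilon/2}$. By (13) and (15), $\Psi(x_s)\le3\sqrt H$. Lemma 2(a) then gives $\|x_s\|\le3\sqrt d$.

If $s<s_0$, then $\beta\le1$, so $w_{\max}\le2e^{3\sqrt H}/M\le M^{-1/2}$. Lemma 2(c) gives $\|e_s\|\le d^3M^{-1/4}$.

If $s\ge s_0$, then $\Gamma_s\|v_0\|\le d^{-2}$. By (13), (15) and Lemma 1,

$$a_1\ge(1-2\epsilon)\delta+\frac\eta2\chi_s,\qquad\Psi\le(1-4\epsilon)\delta+\epsilon_d\chi_s\le(1-2\epsilon)a_1. \tag{16}$$

Lemma 2(d) gives $w_{\max}\le2M^{-2\epsilon}$. There are two cases.

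- If $\beta\le r'(d-1)$, then Lemma 2(c) gives $\|e_s\|\le2d^3M^{-\epsilon}$.
- If $\beta>r'(d-1)$, then $2H/\beta\le(1+o(1))\delta/(1+4\epsilon)\le(1-3\epsilon/2)a_1$. Hence $\beta a_1\ge2H$, and Lemma 2(b) gives $\Phi_\beta\le(1-\epsilon)a_1$. Comparing with the choice $\lambda=0$, we obtain

$$\|e_s\|\le1-w_1\le e^{-\beta(a_1-\Phi_\beta)}\le M^{-2\epsilon}. \tag{17}$$

The process $\rho$ is continuous and $M^{-\epsilon/2}/\kappa<d^{-2}$, so $\|\rho_s\|$ never reaches $d^{-2}$. Therefore (16) holds on all of $[s_0,S]$. This proves the first statement, with the margin $a_1-\Psi\ge\epsilon\delta$.

**Step 4: total variation.** On $[S-s_0,S]$ we have $\beta\ge d^2$ and $\tau=\sigma_{\min}$. By (17), $\|D_\sigma(x_s)-z_1\|\le2M^{-2\epsilon}$ there. By Lemma 4, the path on this interval is within $o(1)$ in total variation of the solution of

$$dv=(Pz_1-v)\,ds+\sqrt2\,\sigma_{\min}P\,dW.$$

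The starting point $v'$ has norm at most $3\sqrt d$ w.h.p. Given $v'$, the endpoint has law

$$\mathcal N\big(Pz_1+e^{-s_0}(v'-Pz_1),\ (1-e^{-2s_0})\sigma_{\min}^2P\big).$$

Since $e^{-s_0}$ is smaller than every power of $1/d$, this law is within $o(1)$ of $\mathcal N(Pz_1,\sigma_{\min}^2P)$. Lemma 1(d) completes the proof. $\square$

### A.2.4 PROOF OF THEOREM 2

Put $\epsilon=\eta/10$. In Steps 1–3, the symbols $x$, $v$, $a_i$ and $\Psi$ refer to the process $\tilde x$ of Proposition 1, and $\tilde D=\nabla\Phi_\beta$.

We begin with a crude bound. We have $\|\tilde D\|\le1$ and

$$v_s=e^{-s}v_0+\int_0^se^{u-s}P\tilde D\,du+\sqrt2\int_0^se^{u-s}\tau_uP\,dW_u.$$

Lemma 3(b), applied to each coordinate, bounds the last term by $d^{C_0+1}$ on $[0,S]$ w.h.p. Hence $\|x_s\|<d^{C_0+2}$ w.h.p. We stop the process if this bound fails, so the constants $R$ in the applications of Lemma 3(a) below are polynomial in $d$.

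Our first goal is to show that, w.h.p.,

$$\Psi(x_s)\ge(1+\epsilon)\delta\qquad\text{for all }s\le S. \tag{18}$$

In case (i), $\|x_s\|^2\ge\delta_1$, so Lemma 2(a) gives $\Psi\ge(1-o(1))\delta\sqrt r$. This proves (18).

In case (ii), we condition on atoms satisfying Lemmas 1 and 2 for Steps 1 and 2. Put

$$K=\frac{1-\delta}{\alpha_-}=\frac{\delta(1+\sqrt r)}{1-\eta}.$$

Let $s_*$ be the first time at which $\sigma_s<\sigma_*$. If there is no such time, put $s_*=S$ and omit Step 2.

**Step 1: above the critical level.** For $s<s_*$, condition (10) gives $(d-m)\tau_s^2\ge(d-m)/(\alpha_-\beta_*)=K/r$. Let $Q_s=\|x_s\|^2=\delta_1+\|v_s\|^2$. Then

$$dQ=2\big(\langle v,\tilde D\rangle-\|v\|^2+(d-m)\tau^2\big)ds+2\sqrt2\,\tau\langle v,dW\rangle.$$

A softmax average of the $a_i$ is at least their plain average, so $\langle x,\tilde D\rangle\ge\langle x,\bar z\rangle\ge-o(\delta)$. By Lemma 1(b), $\langle v,\tilde D\rangle\ge-\delta\sqrt r-o(\delta)$. Half the drift of $Q$ is therefore at least

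$$(d-m)\tau^2+\delta(1-\sqrt r)-Q-o(\delta).$$

Since $r^{-1/2}+1-\sqrt r\ge0$ for $r\le2$, we have

$$\Big(1-\frac\eta4\Big)\frac Kr+\delta(1-\sqrt r)\ge\Big(1+\frac{3\eta}4\Big)\frac\delta r.$$

Let $Q_1=(1+\eta/2)\delta/r$. Whenever $Q\le Q_1$, the drift is thus at least $\eta(d-m)\tau^2/2\ge\eta^2d\tau^2/2$, and the quadratic variation rate is at most $8\tau^2Q_1$. Moreover, $Q_0\ge\eta d/2\ge Q_1$ w.h.p., because $Q_1\le d/H$.

Apply Lemma 3(a) to $Y=-Q$ with $y_1=-Q_1$ and $\vartheta=\eta^2d/(8Q_1)$. The probability that $Q$ falls to $(1+0.45\eta)\delta/r$ by time $s_*$ is at most $M^{2c+o(1)}e^{-\eta^3d/200}=o(1)$. By Lemma 2(a), w.h.p.

$$\Psi(x_s)\ge(1-\epsilon_d)\,\delta\sqrt{1+0.45\eta}\ge(1+2\epsilon)\delta\qquad\text{for }s\le s_*. \tag{19}$$

**Step 2: below the critical level.** For $s\ge s_*$, we have $\alpha_s\le\alpha_-$, $\tau_s^2\le1/\beta_*$ and $\theta_s:=H/\beta_s<\delta/2$. Let $\mathcal T$ be the first time after $s_*$ at which $\Psi=(1+\epsilon)\delta$.

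We first control the effect of lowering $\sigma$. Fix $x$ with $\Psi\ge(1+\epsilon)\delta$. The map $\theta\mapsto\Phi_{H/\theta}(x)$ is convex and nondecreasing, with limit $\Psi$ at $\theta=0$. By Lemma 2(b), its value at $\theta=\Psi/2$ is at most $(1+\epsilon_d)\Psi$. Its slope on $(0,\delta/2]$ is therefore at most

$$\frac{2\epsilon_d\Psi}{\Psi-\delta}\le\zeta:=\frac{4\epsilon_d}\epsilon=o(1).$$

Define $G_s=\Phi_{\beta_s}(x_s)-\zeta\theta_s$. Since $\theta_s$ is nonincreasing, the jumps of $G$ on $(s_*,\mathcal T]$ are nonnegative. On $[s_*,\mathcal T]$ we also have

$$\Psi-\zeta\delta/2\le G\le\Psi. \tag{20}$$

Between jumps, $G$ obeys (8) with $\Xi\ge(1-\epsilon_d)K$. Let $G_1=(1+1.8\epsilon)\delta$. If $G\le G_1$, then $\Psi\le(1+2\epsilon)\delta$, and

$$\langle\tilde D,v\rangle\le\Psi+(1+\epsilon_d)\delta\sqrt r\le(1+2\epsilon)(1-\eta)K\le\Big(1-\frac\eta2\Big)\Xi.$$

The drift of $G$ is then at least $\eta\Xi/2$. Its quadratic variation rate is $2\tau^2\|P\tilde D\|^2\le2\Xi/\beta_*$.

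By (19) and (20), $G_{s_*}\ge G_1$, while $G_{\mathcal T}\le(1+\epsilon)\delta$. Apply Lemma 3(a) to $Y=-G$ from time $s_*$, with $y_1=-G_1$ and $\vartheta=\eta\beta_*/2$. This gives

$$\mathbb P(\mathcal T\le S)\le o(1)+M^{2c+o(1)}e^{-0.8\epsilon\delta\vartheta}=o(1)+M^{2c-0.08\eta^2+o(1)}=o(1).$$

This proves (18) in case (ii).

**Step 3: the true atom gains nothing from the missing coordinates.** The process $\tilde x$ depends on $z_1$ only through $\Pi z_1$. Given $\Pi z_1$, the wrong atoms, $v_0$ and $W$, the vector $Pz_1$ is uniform on a sphere of radius at most one in dimension $d-m\ge\eta d$. By (11), for each fixed $s$,

$$\mathbb P\Big(\langle v_s,Pz_1\rangle>\frac\epsilon4\sqrt q\,\|x_s\|\Big)\le M^{-\eta\epsilon^2/16}.$$

Take a time grid of mesh $d^{-2C_0-7}$. It has at most $M^{2c+o(1)}$ points, so w.h.p. this event occurs at none of them. By the crude bound and Gaussian maximal inequalities, w.h.p. $x_s$ moves by at most $d^{-2}$ within every grid cell. Combining this with (18) and Lemma 2(a), we obtain w.h.p., for all $s\le S$,

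$$a_1\le\delta_1+\frac\epsilon4\sqrt q\,\|x_s\|+2d^{-2}\le\Big(\frac1{1+\epsilon}+\frac\epsilon4+o(1)\Big)\Psi\le\Big(1-\frac\epsilon2\Big)\Psi. \tag{21}$$

**Step 4: restoring the true atom.** By (21) and Lemma 2(d), $w_1\le2M^{-\epsilon/2}$ along $\tilde x$. Since $D_\sigma-\tilde D=w_1(z_1-\tilde D)$, the process $\tilde x$ solves (6) with a drift error $e$ that satisfies, w.h.p.,

$$\int_0^S\|e_s\|^2\tau_s^{-2}ds\le M^{2c-\epsilon+o(1)}=o(1).$$

Apply Lemma 4 conditionally on the atoms, and then average over them. It follows that (18) and (21) hold w.h.p. for the original process as well.

Hence $\Psi-a_1\ge\epsilon\delta/2$ at all times, and

$$|\langle D_\sigma(x_s),z_1\rangle|\le w_1+\max_{i\ge2}|\langle z_i,z_1\rangle|=o(1).$$

Finally, $\sigma_{\min}\sqrt d\to0$. By Lemma 1(b) and (d), $\pi$ therefore gives mass $1-o(1)$ to the set on which $z_1$ is the nearest atom. The expected mass of this set under $\nu_T$ is $o(1)$. Thus $\mathbb E\|\nu_T-\pi\|_{\rm TV}\to1$. $\square$

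### A.2.5 PROOF OF COROLLARY 1

(a) Here $r\to0$. If $\omega\ge(1+\eta)\omega_*$, then (9) holds with $\eta/2$ in place of $\eta$. If $\omega\le(1-\eta)\omega_*$, then (10) holds with $\eta/2$, because also $1\le(1-\eta)(d-m)/m$. Replacing $\eta$ by $\eta/2$ replaces $c$ by $c/16$.

(b) We have $\delta(1+\sqrt r)=\delta+\sqrt{q\delta}\le1/2-\eta+o(1)\le(1-\eta)(1-\delta)$. Hence $\alpha_-\ge1$, and Theorem 2(ii) applies.

(c) If $r\le1-\eta$, then $\alpha_+/\sigma_*^2\le3Hd^2/(\eta m)^2\le d^2$, so Theorem 1 applies. The second claim is Theorem 2(i). $\square$

### A.2.6 PROOF OF COROLLARY 2

We return to the time variable $t$. Interpolate (3) by freezing the drift on each step and driving the process by $\sqrt2B_t$. The quantities $d$, $T$, $\sigma^{-2}$ and $\alpha\sigma^{-2}$ are at most $\Lambda$. The map $\alpha\nabla\log p_\sigma$ is $2\Lambda^2$-Lipschitz and has norm at most $\Lambda(1+\|x\|)$.

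There are polynomially many steps and directions, so the following events hold w.h.p.

- $\|x_0\|\le\Lambda$, $\|n\|\le\Lambda$, and every direction satisfies $\|u\|^2\le\Lambda$.
- Every refresh batch satisfies $\|b^{-1}\sum uu^\top-I\|\le\sqrt{\Lambda/b}$, and no run without a refresh exceeds $\Lambda b$ steps.
- Within each step, $\sqrt2\|B_t-B_{k\gamma}\|\le\sqrt{\Lambda\gamma}$.
- By Lemma 3(b), for all $t\le T$,

$$\Big\|\sqrt2\int_0^te^{s(u)-s(t)}P\,dB_u\Big\|\le\Lambda,\qquad\Big\|\sqrt2\int_0^te^{(u-t)/\varsigma^2}\Pi\,dB_u\Big\|\le\Lambda\varsigma.$$

Stop when $\|x_t\|$ reaches $\Lambda^2$. Before that time, $\|\nabla f\|\le2\Lambda^{12}$. We show by induction that $\|g_k-\nabla f(x_k)\|\le\Lambda^{-3}$. If this holds at all earlier steps, then each of them moves the iterate by at most $3\Lambda^{12}\gamma+\sqrt{\Lambda\gamma}\le2\sqrt{\Lambda\gamma}$. Since $f$ is quadratic,

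$$\tilde\nabla f(x,u)=uu^\top\nabla f(x)+\frac{\mu}{2\varsigma^2}\|Au\|^2u.$$

A refresh therefore has error at most $2\Lambda^{12}\sqrt{\Lambda/b}+\mu\Lambda^{12}\le3\Lambda^{-7/2}$. In a correction the second term cancels, and the added error is at most $2\Lambda\varsigma^{-2}\sqrt{\Lambda\gamma}$. At most $\Lambda b$ corrections accumulate, with total error at most $2\Lambda^{13}/b$. This closes the induction.

Consequently,

$$dx_t=\big(-\nabla f(x_t)+\alpha_t\nabla\log p_{\sigma_t}(x_t)+e_t\big)dt+\sqrt2\,dB_t,\qquad\|e_t\|\le2\Lambda^{-3}.$$

Here $\nabla f(x)=\varsigma^{-2}(\Pi x-A^\top y)$. Variation of constants in the two subspaces gives

$$\|Px_t\|\le3\Lambda,\qquad\|\Pi(x_t-z_1)\|\le2\Lambda e^{-t/\varsigma^2}+3\Lambda^{-4}. \tag{22}$$

In particular, the process is never stopped.

The process $\Pi z_1+Px_t$ solves (5), for the noiseless data $Az_1$, with a drift error of norm at most $2\Lambda^2\|\Pi(x_t-z_1)\|+2\Lambda^{-3}$. By (22), the time integral of the squared error is $O(\Lambda^{-3})$. By Lemma 4, the law of this process is within $o(1)$ in total variation of the law of (5).

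A complete schedule has $T\ge1/\Lambda$, so (22) gives $\|\Pi(x_T-z_1)\|\le4\Lambda^{-4}=o(\delta)$. The proofs of both theorems separate $a_1$ from $\Psi$ by a margin of order $\delta$. Their conclusions about the nearest atom therefore hold for the output $x_N$. $\square$
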